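\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}

\begin{document}

\title{Optimal Sparsification of Optimization Problems\\ with Gauge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yamanaka and Yamashita developed a duality theory for optimization problems built from many gauge functions and linear terms. We determine how many of these gauge functions are really needed. Sums of norms are known to have sparse approximations, but this fails for gauges, which need not be symmetric. We prove that, for every $\alpha\ge1$, any sum $g$ of finite gauges on $\R^n$ can be replaced by a nonnegative combination of $O(\alpha n/\eps^2)$ of its terms, with error at most $\eps(g(x)+g(-x)/\alpha)$ at every $x$. We also prove that linear terms remove the cost of asymmetry completely: every Minkowski sum of compact convex sets is, up to translation, within a factor $1+\eps$ of a weighted sum of $O(n/\eps^2)$ of them. Both bounds are optimal up to absolute constants. Finally, we treat convex loss functions through their perspectives, and show that a bounded gauge problem with $k$ coupling constraints is approximated, for all right-hand sides at once, by one with $O(k/\eps^2)$ blocks.
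\end{abstract}

\section{Introduction}

Yamanaka and Yamashita~\cite{YY} studied the following \emph{gauge optimization problem} with linear terms:
\begin{equation}
\begin{array}{rl}
\min & c^Tx+d^T\Psi(x)\\
\mathrm{s.t.} & Ax=b,\\
 & Hx+K\Psi(x)\le p.
\end{array}
\tag{P}\label{eq:P}
\end{equation}
Here $x$ consists of blocks $x_1,\dots,x_m$, and $\Psi(x)=(\psi_1(x_1),\dots,\psi_m(x_m))^T$. Each $\psi_i$ is a \emph{gauge}, that is, a nonnegative convex positively homogeneous function that vanishes at the origin. The earlier models~\cite{ABD,F,FMP} contain one or two gauges and no linear objective term, whereas \eqref{eq:P} allows linear terms and any number of gauges.

The dual of \eqref{eq:P} has one polar constraint for each gauge, so both problems grow with $m$. Often, however, $m$ is much larger than the dimension of the feasible set, or than the number of coupling constraints. In the first case, the nonlinear part of the objective is a long sum of gauges on a small space. In the second case, the same is true of the support function of the set of attainable costs and right-hand sides, provided that the blocks are bounded. Both cases lead to the following question. Given finite gauges $g_1,\dots,g_m$ on $\R^n$, how sparse can $w\in\R^m_+$ be if
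\[
g_w:=\sum_{i=1}^m w_ig_i \qquad\mbox{is to approximate}\qquad g:=\sum_{i=1}^m g_i
\]
on the whole space?

For symmetric gauges, that is, seminorms, the question has a long history. Talagrand~\cite{T} obtained relative error $\eps$ with $O(n\log n/\eps^2)$ terms when $g_i(x)=|a_i^Tx|$. Reis and Rothvoss~\cite{RR26} recently made the size linear in $n$, as Batson, Spielman and Srivastava~\cite{BSS} had done for sums of squares. Jambulapati, Lee, Liu and Sidford~\cite{JLLS} treated arbitrary seminorms, with $n/\eps^2$ terms up to logarithmic factors.

No such statement holds for all gauges. Let $a_1,\dots,a_m\in\R^3$ be the outer facet normals of a cone over an $m$-gon, and let $g_i(x)=\max\{0,a_i^Tx\}$. Just outside the middle of the $i$-th facet only $g_i$ is positive, so no term can be deleted. Bounds that depend on the asymmetry are known, with logarithmic losses, for special families such as cuts of directed graphs~\cite{CCPS} and classification losses~\cite{MMR,MO,MSSW}.

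In this paper, we answer the question for arbitrary finite gauges. We first show that, for any $\alpha\ge1$, there is a $w$ with $O(\alpha n/\eps^2)$ nonzero entries such that
\begin{equation}\label{eq:A}
|g_w(x)-g(x)|\le\eps\Bigl(g(x)+\frac{g(-x)}{\alpha}\Bigr)\qquad\mbox{for all }x\in\R^n.
\end{equation}
This is a relative error bound whenever $g(-x)\le\alpha g(x)$, and nothing is assumed about the individual terms. We then show that linear terms, which \eqref{eq:P} admits at no cost, make $\alpha$ unnecessary. There are always $y_0,y_1\in\R^n$ and a $w$ with $O(n/\eps^2)$ nonzero entries such that
\begin{equation}\label{eq:B}
|g_w(x)-g(x)-y_1^Tx|\le\eps\,\bigl(g(x)-y_0^Tx\bigr)\qquad\mbox{for all }x\in\R^n.
\end{equation}
Both sizes are optimal up to absolute constants. The contribution lies in the non-symmetric case, and no priority is claimed for seminorms. These two results assert existence, and we do not give a polynomial-time algorithm for them. At the price of logarithmic factors, we also obtain \eqref{eq:B} by random sampling, with a canonical $y_0$.

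The proof examines signed sums of gauges through the set of their linear minorants. The use of volume, and of its convexity under Minkowski subtraction, comes from the work of Reis and Rothvoss on zonotopes~\cite{RR26}. We replace the volume by the entropic barrier of Bubeck and Eldan~\cite{BE}, regarded as a function of the set rather than of the point. The key estimate bounds its second derivatives by a quantity that is linear in the asymmetry. The use of two barriers follows~\cite{BSS}, repeated partial signing follows~\cite{RR20}, and the choice of a direction by a trace bound follows~\cite{LWZ,PV}.

Section~\ref{sec:signed} constructs the barrier. Section~\ref{sec:main} proves \eqref{eq:A}, \eqref{eq:B} and their optimality, and discusses the choice of $y_0$. Section~\ref{sec:gen} applies the results to convex functions and to problem~\eqref{eq:P}. Section~\ref{sec:conc} lists open questions.

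Our notation is as follows. The vector of ones is $\one$, the $i$-th coordinate vector is $e_i$, and the indicator vector of a set $S$ is $\one_S$. The Euclidean norm is $\|\cdot\|$, and $\#S$ is the cardinality of $S$. The \emph{size} of a weight vector is the number of indices $i\ge1$ with $w_i\ne0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $0<\eps<1$. Gauges are finite-valued, except for the $\psi_i$ in~\eqref{eq:P}.

\section{Signed sums of gauge functions and their minorants}
\label{sec:signed}

In this section, we fix gauges $g_0,g_1,\dots,g_m$ on $\R^n$ and a subspace $E\subseteq\R^n$. The additional gauge $g_0$ will always keep weight one. Let $\G:=(g_0,\dots,g_m)^T$, and let $C_i$ be the unit ball of the polar gauge of $g_i$. Then $C_i$ is compact and convex, it contains the origin, and $g_i(x)=\max_{y\in C_i}x^Ty$; see~\cite[Sections~14 and~15]{R}.

\begin{defn}(Order on weights)\label{def:order}
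For $w\in\R^{m+1}$, we write $w\succeq0$ if there exists $y\in E^\perp$ such that $y^Tx\le w^T\G(x)$ for all $x\in\R^n$. We write $w\succeq w'$ if $w-w'\succeq0$.
\end{defn}

The vectors $w\succeq0$ form a convex cone that contains $\R^{m+1}_+$. Moreover, $w\succeq0$ implies $w^T\G\ge0$ on $E$. We will take $E=\R^n$ to obtain~\eqref{eq:A} and $E=\{0\}$ to obtain~\eqref{eq:B}.

The rest of this section uses the next assumption, which is removed later by a limit argument.

\begin{asm}\label{asm:pos}
Each $g_i$ is positive on $\R^n\setminus\{0\}$. A finite set $U$ of unit vectors is fixed, and it contains $\pm e_1,\dots,\pm e_n$.
\end{asm}

\begin{defn}(Minorant polytope and its weighted volume)
For $w\in\R^{m+1}$ and $\theta\in\R^n$, let
\[
Q(w):=\{y\in\R^n\mid u^Ty\le w^T\G(u)\ \mbox{for all }u\in U\},\qquad
V(\theta,w):=\int_{Q(w)}e^{\theta^Ty}\,dy.
\]
\end{defn}

The polytope $Q(w)$ is bounded, possibly empty, and increasing in each $w_i$. The next lemma says that raising a weight gains almost as much weighted volume as lowering it loses.

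\begin{lem}\label{lem:V}
Suppose that Assumption~\ref{asm:pos} holds. Then $V(\theta,\cdot)$ is log-concave. Moreover, for all $i$ and $t>0$,
\begin{eqnarray}
V(\theta,w+te_i)&\ge&e^{tg_i(\theta)}\,V(\theta,w),\label{eq:V1}\\
V(\theta,w+te_i)-V(\theta,w)&\ge&e^{-tg_i(-\theta)}\bigl(V(\theta,w)-V(\theta,w-te_i)\bigr).\label{eq:V2}
\end{eqnarray}
\end{lem}

\begin{proof}
The set $\{(y,w)\mid y\in Q(w)\}$ is convex. Hence the first claim follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{P}.

For every $z\in C_i$ and $0\le\lambda\le t$, we have
\begin{equation}\label{eq:shift}
Q(w)+\lambda z\subseteq Q(w+te_i).
\end{equation}
Choosing $\lambda=t$ and $z$ with $\theta^Tz=g_i(\theta)$ gives~\eqref{eq:V1}.

We turn to~\eqref{eq:V2}. It is trivial if $Q(w)$ has volume zero, so let $Q(w)$ be full-dimensional. For $u\in U$, put $a_u:=w^T\G(u)$, choose $z_u\in C_i$ with $u^Tz_u=g_i(u)$, and define the face and the prism
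\[
D_u:=\{y\in Q(w)\mid u^Ty=a_u\},\qquad P_u:=D_u+(0,t]\,z_u.
\]
By~\eqref{eq:shift} and $g_i(u)>0$, each $P_u$ lies in $Q(w+te_i)\setminus Q(w)$.

First we show that the prisms overlap only in null sets. Suppose that $y+\lambda z_u=y'+\lambda'z_{u'}$, where $u\ne u'$, $y\in D_u$, $y'\in D_{u'}$ and $\lambda,\lambda'>0$. Then
\[
a_u+\lambda g_i(u)=u^Ty'+\lambda'u^Tz_{u'}\le a_u+\lambda'g_i(u).
\]
Thus $\lambda\le\lambda'$, and by symmetry $\lambda=\lambda'$. Equality then forces $u^Ty'=a_u$, so $y'\in D_u\cap D_{u'}$. This intersection is empty or has dimension at most $n-2$. Therefore $P_u\cap P_{u'}$ is a null set.

Next we show that the translated prisms $P_u-tz_u=D_u-[0,t)z_u$ cover $Q(w)\setminus Q(w-te_i)$. For $y$ in this set, the number
\[
\lambda:=\min_{u\in U}\frac{a_u-u^Ty}{g_i(u)}
\]
belongs to $[0,t)$. Let $u$ attain the minimum. For every $u'\in U$, we have $u'^T(y+\lambda z_u)\le u'^Ty+\lambda g_i(u')\le a_{u'}$, with equality for $u'=u$. Hence $y+\lambda z_u\in D_u$, as required.

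Finally, translation by $tz_u$ multiplies the measure $e^{\theta^Ty}dy$ by $e^{t\theta^Tz_u}\ge e^{-tg_i(-\theta)}$. Summing over $u$ gives~\eqref{eq:V2}.
\end{proof}

We smooth $V$ so that it can be differentiated. Fix $\rho>0$ and a smooth log-concave probability density $\varphi$ supported on $[0,\rho]^{m+1}$. For instance, one may normalize the product of the functions $\exp(-1/(z_i(\rho-z_i)))$.

\begin{defn}(Barrier function)
With the convention $\log0=-\infty$, let
\[
W(\theta,w):=\int V(\theta,w-z)\varphi(z)\,dz,\qquad F(w):=\inf_{\theta\in E}\log W(\theta,w).
\]
\end{defn}

\begin{lem}\label{lem:F}
Suppose that Assumption~\ref{asm:pos} holds.
\begin{itemize}
\item[(a)] $F\colon\R^{m+1}\to[-\infty,\infty)$ is concave and upper semi-continuous, and $F(r\one)=-\infty$ for $r\le0$. There is a $\kappa\in\R$ such that
\[
F(r\one)\le\kappa+n\log r\quad(r>0),\qquad F(2\rho\one)\ge\kappa+n\log\rho.
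\]
\item[(b)] Let $F(w)>-\infty$. Then $Q(w)\cap E^\perp\ne\emptyset$, and $F$ is smooth near $w$. Moreover, with $\tau:=\nabla F(w)$, there exist $\theta\in E$, a positive semidefinite matrix $M$ and a subspace $L\subseteq\R^{m+1}$ of codimension at most $n$ such that
\[
\tau_i\ge g_i(\theta),\qquad M_{ii}\le\tau_i\bigl(\tau_i+g_i(-\theta)\bigr)\qquad(i=0,\dots,m),
\]
and $v^T\nabla^2F(w)v=-v^TMv$ for all $v\in L$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The function $W$ is smooth, and it is log-concave in $w$ by Pr\'ekopa's theorem. Thus $F$ is an infimum of concave upper semi-continuous functions. Monotonicity of $Q$ gives
\[
V(\theta,w-\rho\one)\le W(\theta,w)\le V(\theta,w).
\]
We have $V(\theta,r\one)=r^nV(r\theta,\one)$ for $r>0$, and $V(\theta,r\one)=0$ for $r\le0$. The claims follow with $\kappa:=\inf_{\theta\in E}\log V(\theta,\one)$. This number is finite because $Q(\one)$ contains a ball centered at the origin.

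(b) Write $W(\theta,w)=\int e^{\theta^Ty}\pi(y)\,dy$, where $\pi(y)$ is the $\varphi$-measure of the set $\{z\mid y\in Q(w-z)\}$. The function $\pi$ is bounded and vanishes outside $Q(w)$.

For each nonzero $\xi\in E$, the half-space $\{y\mid\xi^Ty>0\}$ has positive $\pi$-mass. Otherwise $W(t\xi,w)\to0$ as $t\to\infty$, which contradicts $F(w)>-\infty$. Hence $\log W(\cdot,w)$ tends to infinity along every ray in $E$. Its Hessian is the covariance matrix of a density, and so is positive definite. It therefore has a unique minimizer $\theta$ on $E$. Its gradient at $\theta$ belongs to $E^\perp$. This gradient is the barycenter of $e^{\theta^Ty}\pi(y)$, so it also belongs to $Q(w)$.

By the implicit function theorem, the minimizer and $F$ are smooth near $w$. With derivatives in $\theta$ taken along $E$, we obtain
\[
\nabla F=\nabla_w\log W,\qquad \nabla^2F=-M-B^T(\nabla^2_{\theta\theta}\log W)^{-1}B,
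\]
where $M:=-\nabla^2_{ww}\log W$ and $B:=\nabla^2_{\theta w}\log W$. The last term is absent if $E=\{0\}$. The matrix $M$ is positive semidefinite, and we take $L:=\ker B$.

Inequalities \eqref{eq:V1} and \eqref{eq:V2} are linear in $V$, with coefficients independent of $w$. Hence they also hold for $W$. Expanding them at $t=0$, to first and second order respectively, yields
\[
\frac{\partial W}{\partial w_i}\ge g_i(\theta)W,\qquad
\frac{\partial^2W}{\partial w_i^2}\ge-g_i(-\theta)\frac{\partial W}{\partial w_i}.
\]
Since $\tau_i=W^{-1}\partial W/\partial w_i$ and $M_{ii}=\tau_i^2-W^{-1}\partial^2W/\partial w_i^2$, the proof is complete.
\end{proof}

Note that $g_i(-\theta)$ enters the bound on $M_{ii}$ only to the first power. This is why the size below is linear, rather than quadratic, in $\alpha$.

\section{Sums of gauge functions and their sparsification}
\label{sec:main}

We now drop Assumption~\ref{asm:pos} and impose a condition on the sum alone.

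\begin{asm}\label{asm:alpha}
The number $\alpha\ge1$ satisfies $\one^T\G(-x)\le\alpha\,\one^T\G(x)$ for all $x\in E$.
\end{asm}

The assumption is vacuous when $E=\{0\}$. The next lemma is the main step. It finds the required signs as the solution of a single nonconvex maximization problem.

\begin{lem}\label{lem:sign}
Suppose that Assumption~\ref{asm:alpha} holds and $m\ge16n$. Let $\delta:=48\sqrt{\alpha n/m}$. Then there exists $s\in[-1,1]^{m+1}$ with $s_0=0$ such that at least $m/2$ of its entries are $\pm1$, and
\[
-\delta\one\preceq s\preceq\delta\one.
\]
\end{lem}

\begin{proof}
First suppose that Assumption~\ref{asm:pos} also holds. Define $F$ with $\rho:=\delta/4$, and consider the problem
\[
\begin{array}{rl}
\max & J(s,r):=F(r\one+s)+F(r\one-s)-\dfrac{2nr}{\rho}+\dfrac nm\|s\|^2\vspace{1mm}\\
\mathrm{s.t.} & s\in[-1,1]^{m+1},\quad s_0=0,\quad r\in\R.
\end{array}
\]
Concavity gives $F(r\one+s)+F(r\one-s)\le2F(r\one)$. By Lemma~\ref{lem:F}~(a), we have $J=-\infty$ for $r\le0$, and otherwise
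\[
J(s,r)\le2\kappa+2n\log r-\frac{2nr}{\rho}+n,\qquad J(0,2\rho)\ge2\kappa+2n\log\rho-4n.
\]
Since $J$ is upper semi-continuous, it has a maximizer $(s,r)$, and its maximum is finite. The two bounds give $r/\rho-\log(r/\rho)\le5/2$, and hence $r\le4\rho=\delta$. Lemma~\ref{lem:F}~(b) now shows that
\begin{equation}\label{eq:nonempty}
Q(\delta\one+s)\cap E^\perp\ne\emptyset,\qquad Q(\delta\one-s)\cap E^\perp\ne\emptyset.
\end{equation}

Next we count the entries of $s$ that equal $\pm1$. Let $\tau^\pm,\theta^\pm,M^\pm,L^\pm$ be given by Lemma~\ref{lem:F}~(b) at $r\one\pm s$, and put
\[
M:=M^++M^-,\qquad\tau_i:=\tau_i^++\tau_i^-,\qquad\sigma_i:=\tau_i+g_i(-\theta^+)+g_i(-\theta^-).
\]
Stationarity in $r$ gives $\sum_i\tau_i=2n/\rho$. By Assumption~\ref{asm:alpha},
\[
\sum_ig_i(-\theta^\pm)\le\alpha\sum_ig_i(\theta^\pm)\le\alpha\sum_i\tau_i^\pm,
\]
so $\sum_i\sigma_i\le4\alpha n/\rho$. Since $M_{ii}\le\tau_i\sigma_i$ and $\rho^2=144\alpha n/m$, the Cauchy--Schwarz inequality yields
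\[
\sum_i\sqrt{M_{ii}}\le\frac{\sqrt{8\alpha}\,n}{\rho}=\sqrt{\frac{nm}{18}}.
\]
Consequently, at most $m/4$ indices satisfy $M_{ii}>8n/(9m)$.

Suppose that more than $m/2$ indices $i\ge1$ have $|s_i|<1$. Then there is a set $I$ of at least $m/4$ such indices on which $M_{ii}\le8n/(9m)$. The vectors of $L^+\cap L^-$ supported on $I$ form a subspace of dimension at least $\#I-2n\ge\#I/2$. As $M$ is positive semidefinite, the sum of $v^TMv$ over an orthonormal basis of this subspace is at most $\sum_{i\in I}M_{ii}$. Thus one basis vector satisfies $v^TMv\le16n/(9m)$. The point $(s+tv,r)$ is feasible for small $|t|$, and
\[
\frac{d^2}{dt^2}J(s+tv,r)\Big|_{t=0}=\frac{2n}{m}-v^TMv>0.
\]
This contradicts maximality. Hence at least $m/2$ entries of $s$ are $\pm1$.

Finally, we remove Assumption~\ref{asm:pos}. Take finite sets $U_1\subseteq U_2\subseteq\cdots$ that contain $\pm e_1,\dots,\pm e_n$ and whose union is dense in the unit sphere. The gauges $g_i+\|\cdot\|/l$ still satisfy Assumption~\ref{asm:alpha}. Applying the above argument to them with $U=U_l$, we obtain $s^l$ and, from~\eqref{eq:nonempty}, points $y^l_\pm\in E^\perp$. These sequences are bounded. Let $(s,y_+,y_-)$ be an accumulation point. Then at least $m/2$ entries of $s$ are $\pm1$, and $u^Ty_\pm\le(\delta\one\pm s)^T\G(u)$ for all $u\in\bigcup_lU_l$. Continuity and homogeneity extend this inequality to $\R^n$.
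\end{proof}

Repeating the lemma gives the common source of our two main theorems.

\begin{prop}\label{prop:main}
Suppose that Assumption~\ref{asm:alpha} holds. Then there exists $w\in\R^{m+1}_+$ of size at most $N:=1440^2\alpha n/\eps^2$ such that $w_0=1$ and
\[
(1-\eps)\one\preceq w\preceq(1+\eps)\one.
\]
\end{prop}

\begin{proof}
Start from $w^0:=\one$. Suppose that $w^j$ has size $m_j>N$ and satisfies $\frac12\one\preceq w^j\preceq2\cdot\one$. Then $g_0$ and the $m_j$ gauges $w^j_ig_i$ with $i\ge1$ and $w^j_i>0$ satisfy Assumption~\ref{asm:alpha} with $4\alpha$ in place of $\alpha$. Apply Lemma~\ref{lem:sign} to them. After replacing $s$ by $-s$ if necessary, at least $m_j/4$ entries of $s$ equal $-1$. Set $w^{j+1}_i:=(1+s_i)w^j_i$, and leave zero weights at zero. Then $m_{j+1}\le3m_j/4$ and
\[
(1-\delta_j)w^j\preceq w^{j+1}\preceq(1+\delta_j)w^j,\qquad\delta_j:=96\sqrt{\alpha n/m_j}.
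\]
Since $m_l\ge(4/3)^{j-l}N$ for $l\le j$, we have
\[
\sum_{l\le j}\delta_l\le\frac{\eps}{15}\cdot\frac1{1-\sqrt{3/4}}\le\frac\eps2.
\]
Hence $(1-\eps/2)\one\preceq w^{j+1}\preceq e^{\eps/2}\one\preceq(1+\eps)\one$. In particular, the process can continue until the size is at most $N$.
\end{proof}

\subsection{Sparsification theorems}

From now on, $g_1,\dots,g_m$ are arbitrary gauges on $\R^n$, and $g$ and $g_w$ are as in the introduction.

\begin{thm}(Sparsification of gauges)\label{thm:A}
For every $\alpha\ge1$, there exists $w\in\R^m_+$ of size $O(\alpha n/\eps^2)$ that satisfies~\eqref{eq:A}.
\end{thm}

\begin{proof}
Let $E:=\R^n$ and $g_0(x):=g(-x)/\alpha$. Assumption~\ref{asm:alpha} holds because
\[
\one^T\G(-x)=g(-x)+g(x)/\alpha\le g(-x)+\alpha g(x)=\alpha\,\one^T\G(x).
\]
Proposition~\ref{prop:main} gives $|(w-\one)^T\G(x)|\le\eps\,\one^T\G(x)$ for all $x$. Since $w_0=1$, this is~\eqref{eq:A}.
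\end{proof}

\begin{cor}(Relative error)\label{cor:rel}
Suppose that $\alpha\ge1$ and $g(-x)\le\alpha g(x)$ for all $x$. Then there exists $w\in\R^m_+$ of size $O(\alpha n/\eps^2)$ such that $(1-\eps)g\le g_w\le(1+\eps)g$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:A} with $\eps/2$.
\end{proof}

Thus one choice of $w$ serves every feasible set: a minimizer of $g_w$ over any set is optimal for $g$ up to the factor $(1+\eps)/(1-\eps)$.

\begin{exm}
Consider a weighted directed hypergraph on $n$ vertices. A hyperarc with tail $T$ and head $T'$ leaves a vertex set $S$ if $T$ meets $S$ and $T'$ meets its complement. Suppose that the weight leaving each set is at most $\beta$ times the weight leaving its complement. Then $O(\beta n/\eps^2)$ reweighted hyperarcs preserve every directed cut within relative error $\eps$.
\end{exm}

\begin{proof}
Assign to a hyperarc its weight times the gauge $\max\{0,\max_{j\in T}x_j-\min_{j\in T'}x_j\}$. Then $g(x)$ is the integral over $t\in\R$ of the weight leaving $\{j\mid x_j>t\}$. Hence $g(-x)\le\beta g(x)$, and we evaluate Corollary~\ref{cor:rel} at $x=\one_S$.
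\end{proof}

For ordinary directed graphs, this removes the logarithmic factor from the bound of Cen et al.~\cite{CCPS}. We next allow linear terms.

\begin{thm}(Sparsification with linear terms)\label{thm:B}
There exist $y_0,y_1\in\R^n$ and $w\in\R^m_+$ of size $O(n/\eps^2)$ that satisfy~\eqref{eq:B}.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:main} with $E:=\{0\}$, $g_0:=0$ and $\alpha:=1$. By Definition~\ref{def:order}, there are vectors $y_-$ and $y_+$ such that
\[
-\eps g(x)+y_-^Tx\le g_w(x)-g(x)\le\eps g(x)-y_+^Tx\qquad\mbox{for all }x.
\]
Take $y_0:=(y_-+y_+)/(2\eps)$ and $y_1:=(y_--y_+)/2$.
\end{proof}

The right-hand side of~\eqref{eq:B} is nonnegative, so $g(x)-y_0^Tx$ is again a gauge. Equivalently, $y_0\in C_1+\dots+C_m$. The theorem has the following geometric form.

\begin{cor}(Minkowski sums)\label{cor:mink}
Let $Z_1,\dots,Z_m\subseteq\R^n$ be nonempty compact convex sets, and let $Z$ be their sum. Then there exist $z^0\in Z$, $y\in\R^n$ and $w\in\R^m_+$ of size $O(n/\eps^2)$ such that
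\[
(1-\eps)Z+\eps z^0\ \subseteq\ y+\sum_{i=1}^mw_iZ_i\ \subseteq\ Z.
\]
\end{cor}

\begin{proof}
The statement is invariant under translations of the $Z_i$, so we may assume that each contains the origin. Their support functions are then gauges. Theorem~\ref{thm:B} with $\eps':=\eps/(2-\eps)$ gives
\[
(1-\eps')(Z-y_0)\subseteq\sum_iw_iZ_i-y_0-y_1\subseteq(1+\eps')(Z-y_0).
\]
Divide by $1+\eps'$, add $y_0$, and put $z^0:=y_0$.
\end{proof}

\subsection{Optimality of the bounds}

We use the complete bipartite graph, which also underlies the lower bounds for directed cuts in~\cite{CCPS,CLL}.

\begin{thm}(Lower bounds)\label{thm:low}
Let $\alpha\ge1$, $\eps\le1/400$ and $n\ge5\alpha/\eps^2$. There are gauges on $\R^n$ for which every $w\ge0$ satisfying~\eqref{eq:A} has size $\Omega(\alpha n/\eps^2)$. For the same gauges, every $w\ge0$ satisfying~\eqref{eq:B} with some $y_0,y_1$ has size $\Omega(n/\eps^2)$.
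\end{thm}

\begin{proof}
For the second claim we may take $\alpha=1$. Let $k:=\lfloor(n-1)/2\rfloor$ and $p:=1/(2\alpha)$, so that $pk\ge\eps^{-2}$. Consider the gauges
\[
g_{ij}(x):=\max\{0,x_i-x_{k+j}\},\qquad 1\le i,j\le k,
\]
and the matrix $D:=(w_{ij}-1)$. For $S,T\subseteq\{1,\dots,k\}$, let $x^{S,T}:=(\one_S,\one-\one_T,\one)\in\R^n$. At this point,
\[
g(x)=\#S\,\#T,\qquad g(x)+g(-x)\le k^2,\qquad g_w(x)-g(x)=\one_S^TD\one_T.
\]
We claim that
\begin{equation}\label{eq:disc}
|\one_S^TD\one_T|\le\eps\,(k\,\#T+8pk^2).
\end{equation}
Under~\eqref{eq:A}, this is immediate. Under~\eqref{eq:B}, we have $-y_0^Tx\le g(-x)$, so the error at each test point is at most $\eps k^2$. The alternating sum over $x^{S,T}$, $x^{S,\emptyset}$, $x^{\emptyset,\emptyset}$ and $x^{\emptyset,T}$ cancels $y_1$ and gives $|\one_S^TD\one_T|\le4\eps k^2=8\eps pk^2$.

Let $T$ contain each $j$ independently with probability $p$, and put $Y_i:=\sum_{j\in T}w_{ij}$. Apply~\eqref{eq:disc} to the set $S$ of rows with $Y_i\ge\#T$ and to its complement. This gives $\sum_i\E|Y_i-\#T|\le18\eps pk^2$. Moreover, $\E|\#T-pk|\le\sqrt{pk}\le\eps pk$. Hence at least $k/2$ rows satisfy
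\[
\E|Y_i-pk|\le38\eps pk.
\]
Fix such a row, and let $\ell$ be its number of nonzero weights. Since $\E Y_i\ge pk/2$, we have $\sum_jw_{ij}\ge k/2$.

Let $Y_i'$ be formed from an independent copy $T'$ of $T$. Let $I$ be the set of $j$ with $w_{ij}>0$ that lie in exactly one of $T$ and $T'$. Each $j$ with $w_{ij}>0$ lies in $I$ independently with probability $q:=2p(1-p)\in[p,2p]$. Given $I$, the difference $Y_i-Y_i'$ is the sum of the $w_{ij}$, $j\in I$, with independent uniform signs. The Khintchine, Cauchy--Schwarz and Jensen inequalities give, with $0/0:=0$,
\[
\sqrt2\,\E|Y_i-Y_i'|\ge\E\Bigl(\sum_{j\in I}w_{ij}^2\Bigr)^{1/2}\ge\E\frac{\sum_{j\in I}w_{ij}}{\sqrt{\#I}}\ge\frac{q\sum_jw_{ij}}{\sqrt{1+q\ell}}\ge\frac{pk}{2\sqrt{1+\ell/\alpha}}.
\]
As $\E|Y_i-Y_i'|\le76\eps pk$, we obtain $1+\ell/\alpha\ge(215\eps)^{-2}$. Thus $\ell=\Omega(\alpha/\eps^2)$ in at least $k/2$ rows.
\end{proof}

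Corollary~\ref{cor:rel} is optimal as well. Add the gauge $(k^2/\alpha)\|x\|_\infty$ to the family above, so that $g(-x)\le(2\alpha+1)g(x)$. The new term is constant on the test points. Hence the alternating sum again yields~\eqref{eq:disc} for every approximation with relative error $\eps$.

\subsection{A canonical linear term}

In Theorem~\ref{thm:B}, the vector $y_0$ is produced together with $w$. We now show that it can be fixed in advance if logarithmic factors are allowed. The reason is that, up to such factors, only the average asymmetry matters.

\begin{prop}(Average asymmetry)\label{prop:avg}
Suppose that $g$ is positive on $\R^n\setminus\{0\}$. Let $X$ have density proportional to $e^{-g}$, and let $\nu:=\E[g(X)+g(-X)]$. Then there exists $w\in\R^m_+$ of size $O(\nu\eps^{-2}\log^3(2\nu/\eps))$ such that $(1-\eps)g\le g_w\le(1+\eps)g$.
\end{prop}

The proof adapts the sampling argument of~\cite{JLLS} and is given in Appendix~\ref{sec:app}. Note that $g(X)$ has the Gamma distribution with shape $n$, so $\E g(X)=n\le\nu$.

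To bound $\nu$, we use the comparison theorem of Bizeul and Klartag~\cite{BK}, one direction of which goes back to Eldan and Lehec~\cite{EL}. It states that, for every log-concave random vector $X$ in $\R^n$ with mean zero and identity covariance, and for every gauge $h$,
\begin{equation}\label{eq:BK}
\Lambda_n^{-1}\,\E h(\Gamma)\le\E h(X)\le\Lambda_n\,\E h(\Gamma).
\end{equation}
Here $\Gamma$ is a standard Gaussian vector and $\Lambda_n=O(\log^{O(1)}(2n))$.

\begin{cor}\label{cor:sant}
Suppose that $C_1+\dots+C_m$ has nonempty interior. Let $y_0$ be its Santal\'o point, that is, the unique interior point for which $\{x\mid g(x)-y_0^Tx\le1\}$ has its centroid at the origin. Then~\eqref{eq:B} holds with this $y_0$, some $y_1$, and a $w$ of size $O(n\eps^{-2}\log^{O(1)}(2n/\eps))$. If $y_0=0$, then we can take $y_1=0$.
\end{cor}

\begin{proof}
Write $y_0=\sum_iz_i$ with $z_i\in C_i$, choosing all $z_i=0$ if $y_0=0$. The functions $g_i(x)-z_i^Tx$ are gauges. Their sum $h$ is positive away from the origin, and the vector $X$ with density proportional to $e^{-h}$ has mean zero. After a linear change of variables, it has identity covariance. Applying~\eqref{eq:BK} to $X$ and to $-X$ gives $\E h(-X)\le\Lambda_n^2\,\E h(X)=\Lambda_n^2n$. Proposition~\ref{prop:avg} now gives~\eqref{eq:B} with $y_1:=\sum_i(w_i-1)z_i$.
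\end{proof}

In particular, the near-linear bound for sums of norms remains valid for every sum of gauges whose unit ball is bounded and has its centroid at the origin.

\section{Sparsification for general convex optimization}
\label{sec:gen}

In this section, we first pass from gauges to convex functions that need not be homogeneous. We then return to problem~\eqref{eq:P}.

\subsection{Sums of convex functions}

Following~\cite{ABD,YY}, we represent a convex function by its perspective.

\begin{cor}\label{cor:conv}
Let $f_1,\dots,f_m\colon\R^n\to\R_+$ be convex functions such that $f_i(\lambda x)\le\lambda f_i(x)$ for all $x$ and all $\lambda\ge1$. Let $f$ be their sum. For every $\alpha\ge1$, there exists $w\in\R^m_+$ of size $O(\alpha n/\eps^2)$ such that
\[
\Bigl|\sum_{i=1}^mw_if_i(x)-f(x)\Bigr|\le\eps\Bigl(f(x)+\frac{f(-x)}\alpha\Bigr)\qquad\mbox{for all }x\in\R^n.
\]
\end{cor}

\begin{proof}
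The perspective $f_i^\pi(x,\zeta):=\zeta f_i(x/\zeta)$ is convex and positively homogeneous on $\{\zeta>0\}$. By the growth condition, it is nondecreasing in $\zeta$. Hence it has a finite limit as $\zeta\downarrow0$, which defines $f_i^\pi(x,0)$, and $g_i(x,\zeta):=f_i^\pi(x,|\zeta|)$ is a gauge on $\R^{n+1}$. Since $g_i(x,1)=f_i(x)$ and $g_i(-x,-1)=f_i(-x)$, the claim follows from Theorem~\ref{thm:A}.
\end{proof}

\begin{exm}
Let $f_i(x)=\phi(a_i^Tx)$, where $\phi(t)$ is the logistic loss $\log(1+e^t)$ or the hinge loss $\max\{0,1+t\}$. As in~\cite{MSSW}, suppose that $\mu\ge1$ and
\[
\sum_i\max\{0,-a_i^Tx\}\le\mu\sum_i\max\{0,a_i^Tx\}\qquad\mbox{for all }x.
\]
Then $O(\mu n/\eps^2)$ weighted data points approximate $f$ everywhere within relative error $\eps$.
\end{exm}

\begin{proof}
Both losses satisfy the growth condition. They also satisfy $\max\{0,t\}\le\phi(t)$ and $\phi(-t)\le\phi(t)+2\max\{0,-t\}$. Thus $f(-x)\le(1+2\mu)f(x)$, and we apply Corollary~\ref{cor:conv} with $\alpha=1+2\mu$ and $\eps/2$.
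\end{proof}

For comparison, the sampling bounds are $\mu^2n/\eps^2$ in~\cite{MMR} and, for the logistic loss, $\mu n/\eps^2$ in~\cite{MO}, both with additional logarithmic factors.

\subsection{Problems with few coupling constraints}

Consider problem~\eqref{eq:P} with nonnegative $d$ and $K$. Suppose that each $\psi_i$ is lower semi-continuous and vanishes only at the origin; it may take the value $\infty$. These assumptions are also made for primal recovery in~\cite{YY}. Let $k\ge1$ be the total number of rows of $A$ and $H$.

For $w\in\R^m_+$ and $q:=(b,p)\in\R^k$, let $v_w(q)$ be the optimal value of~\eqref{eq:P} with the additional bounds $\Psi(x)\le w$. We set $v_w(q):=\infty$ if the problem is infeasible. After scaling the gauges, any problem with positive bounds has the value function $v_\one$. A block with $w_i=0$ must have $x_i=0$, so it disappears from the problem.

\begin{thm}(Reduction of the number of blocks)\label{thm:blocks}
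There exist $w\in\R^m_+$ of size $O(k/\eps^2)$, vectors $\bar q,q^0\in\R^k$, and scalars $\bar\gamma$ and $\gamma^0\ge v_\one(q^0)$ with the following property. The function $\tilde v(q):=\bar\gamma+v_w(q-\bar q)$ satisfies
\[
v_\one(q)\le\tilde v(q),\qquad\tilde v\bigl((1-\eps)q+\eps q^0\bigr)\le(1-\eps)v_\one(q)+\eps\gamma^0
\]
for all $q\in\R^k$.
\end{thm}

\begin{proof}
Let $c_i,A_i,H_i$ be the parts of $c,A,H$ that belong to block $i$, and let $K_i$ be the $i$-th column of $K$. The sets
\[
Z_i:=\{(c_i^Tx_i+d_it,\ A_ix_i,\ H_ix_i+K_it)\mid\psi_i(x_i)\le t\le1\}\subseteq\R^{k+1}
\]
are nonempty, compact and convex. By homogeneity and the nonnegativity of $d$ and $K$,
\begin{equation}\label{eq:val}
v_w(b,p)=\min\Bigl\{\gamma\ \Big|\ (\gamma,b,p')\in\sum_iw_iZ_i\ \mbox{for some }p'\le p\Bigr\}.
\end{equation}
Apply Corollary~\ref{cor:mink}, and write $y=(\bar\gamma,\bar q)$ and $z^0=(\gamma^0,q^0)$. By~\eqref{eq:val}, its right inclusion gives the first inequality, and its left inclusion gives the second. Finally, $z^0\in Z$ gives $v_\one(q^0)\le\gamma^0$.
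\end{proof}

Thus every outcome of the shifted reduced problem can be realized in the original one. Conversely, every original outcome can be realized in the reduced problem after moving a fraction $\eps$ toward one fixed attainable outcome. The number of blocks is independent of $m$, of the block dimensions and of any condition number.

\section{Conclusion}
\label{sec:conc}

We determined, up to absolute constants, the number of terms needed to approximate a sum of gauge functions. Asymmetry $\alpha$ costs exactly a factor of order $\alpha$, and linear terms eliminate this cost. The results carry over to convex losses and to the value functions of gauge problems with many blocks. Two questions remain open here. The first is whether weights of optimal size can be computed in polynomial time. The second is whether the logarithmic factors in Corollary~\ref{cor:sant} are necessary.

\appendix

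\section{Appendix}
\label{sec:app}

We prove Proposition~\ref{prop:avg}. Let $p_i:=\E[g_i(X)+g_i(-X)]/\nu$. Terms with $p_i=0$ vanish identically and can be discarded. Draw $i_1,\dots,i_N$ independently with probabilities $p_i$, and put
\[
h_j:=\frac{g_{i_j}}{Np_{i_j}},\qquad B:=\{x\mid g(x)\le1\},\qquad\Delta:=\sup_{x\in B}\Bigl|\sum_jh_j(x)-g(x)\Bigr|.
\]
It suffices to show that $\E\Delta\le\eps/2$. By symmetrization~\cite{V},
\begin{equation}\label{eq:sym}
\E\Delta\le2\,\E\sup_{x\in B}\Bigl|\sum_j\xi_jh_j(x)\Bigr|,
\end{equation}
where the $\xi_j$ are independent uniform signs.

Fix the sample, and define the seminorm $\|x\|_*:=\max_j(h_j(x)+h_j(-x))$. Each seminorm in this maximum has mean $\nu/N$ at $X$. By Borell's lemma~\cite{Bo}, a seminorm of a log-concave vector exceeds $t$ times its mean with probability at most $2e^{-\Omega(t)}$. Hence there is an $R=O(\nu\log(2N)/N)$, independent of the sample, such that $\|X\|_*\le R$ with probability at least $3/4$.

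Let $P(t)$ be the largest number of points $x^l\in B$ with pairwise $\|\cdot\|_*$-distances greater than $t$. For such points, the sets $(2R/t)x^l+\{x\mid\|x\|_*\le R\}$ are disjoint. By subadditivity of $g$, each contains $X$ with probability at least $\frac34e^{-2R/t}$. Therefore $P(t)\le\frac43e^{2R/t}$. In particular, $P(5R)=1$, so $\|x\|_*\le5R$ on $B$. Together with the usual volume bound, this gives
\[
\log P(t)\le\min\{4R/t,\ n\log(1+10R/t)\}\qquad(0<t\le5R).
\]

For $x,x'\in B$, subadditivity and nonnegativity of the $h_j$ give
\[
\sum_j(h_j(x)-h_j(x'))^2\le\|x-x'\|_*\sum_j(h_j(x)+h_j(x'))\le2(1+\Delta)\|x-x'\|_*.
\]
The process in~\eqref{eq:sym} vanishes at $0\in B$. Dudley's inequality~\cite{V} therefore bounds its expected supremum, given the sample, by an absolute constant times
\[
\sqrt{1+\Delta}\int_0^{5R}\sqrt{\frac{\log P(t)}{t}}\,dt=O\bigl(\sqrt{(1+\Delta)R}\,\log(2n)\bigr).
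\]
Here we used the first bound on $\log P(t)$ for $t\ge R/n$, and the second for $t<R/n$.

By Jensen's inequality, $\E\Delta\le\gamma\sqrt{1+\E\Delta}$ with $\gamma=O(\sqrt R\log(2n))$. Since $n\le\nu$, a choice of $N=O(\nu\eps^{-2}\log^3(2\nu/\eps))$ makes $\gamma\le\eps/4$. Then $\E\Delta\le2\gamma\le\eps/2$, and the sampled weights have the required property with probability at least $1/2$. \qed

\end{document}
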